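# A Short Proof of the $2n+1$ Actuator Bound for Resilient Linear Driftless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is 1-resilient if it can reach every target after any one of its actuators starts producing uncontrolled but measured inputs. For linear driftless systems in $\mathbb{R}^n$ whose controlled and uncontrolled inputs each have at most unit energy, Bouvier and Ornik showed that 1-resilience requires $2n+1$ actuators, and that this number can be attained. We prove their bound directly from the definition, using one constant fault per actuator and Bessel's inequality. The proof needs no reachability criterion, positive definiteness test, determinant or singular value decomposition. We also give short proofs that the bound is tight and that their feedback laws are admissible under their matrix and gain conditions, with a sign correction for negative gains.

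***Index terms—*** Linear systems, Resilience, Actuator redundancy, Reachability, Control design.

## 1 Introduction

An actuator that escapes control is harder to handle than one that shuts down, since the others must both replace it and oppose it. Bouvier and Ornik [1] determined how much redundancy this takes. Their main theorem concerns a driftless system with $n$ states and $m$ actuators, whose controlled and uncontrolled inputs have the same energy bound. If the system tolerates the loss of any single actuator, then $m\ge 2n+1$.

The only proofs we know are the two in [1], and they share a long first stage. A minimax reachability condition is imported from [2], which builds on Delfour and Mitter [3]. Its behavior over long horizons is then converted into the positive definiteness of one matrix per actuator (Theorems 1–3 and Propositions 1–3 of [1]). From there, the first proof adds up determinants with the matrix determinant lemma. The second goes through a singular value decomposition and an eigenvalue computation (Propositions 5–7 of [1]).

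We avoid these steps by looking at a single trajectory. Hold one actuator at a constant input and ask the system to move the opposite way. Any control that succeeds shows that the other actuators can imitate the faulty one with energy less than $1$. All actuators together can therefore produce *twice* its effect with energy less than $2$. Bessel's inequality turns this into $4n<2m$.

Several ingredients have precedents. Under amplitude bounds, constant inputs and time averages are used in [4, 5], and targets aligned with the lost column are used in [6]. Our rank argument is that of [4, Proposition 1]. Summing the squared entries of orthonormal rows also ends the second proof in [1]. The summands are the leverage scores, whose description by minimum-norm representations is known [7], and related rank estimates are surveyed in [8]. Cancelling an opponent's input and steering with the energy left over is a classical idea in pursuit games [9]. What we add is the direct passage from one trajectory to the count, through the doubling identity (6). None of our proofs invokes a result from these papers.

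Section 2 fixes the setting. Section 3 extracts from resilience a linear relation among the columns of the control matrix, and Section 4 deduces the minimal size. **The whole proof of the main theorem consists of Proposition 1 and the proof of Theorem 1.** Section 5 shortens the analysis of the control laws of [1], and Section 6 works out an example.

*Notation:* We write $[m]=\{1,\dots,m\}$, and $e_i$ for the standard basis vectors. Vectors carry the Euclidean norm and matrices the induced norm. For a signal on $[0,T]$, its energy is $\|u\|_{\mathcal L_2}^2=\int_0^T\|u(t)\|^2\,dt$. The relation $M\succ0$ means that $M$ is positive definite.

## 2 Problem Statement

We work in the model of [1]. The nominal dynamics are $\dot x=Ax+\bar B\bar u$, with $\bar B\in\mathbb{R}^{n\times m}$ and $n\geq 1$. Suppose that control over $p<m$ actuators is lost. Collect their columns in $C$ and the other columns in $B$, so that

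$$\dot x=Ax+Bu+Cw,\qquad x(0)=x_0. \tag{1}$$

The controller chooses $u$ and observes the undesirable input $w$. On a horizon $[0,T]$, these signals belong to

$$U=\{u:\|u\|_{\mathcal L_2}\le1\},\qquad W=\{w:\|w\|_{\mathcal L_2}\le1\}.$$

A *target* is a closed ball $G$ with center $x_{goal}$ and radius $\varepsilon\ge0$. The system is *driftless* if $A=0$, in which case

$$x(T)-x_0=B\int_0^Tu\,dt+C\int_0^Tw\,dt. \tag{2}$$

**Definition 1.** A target $G$ is *resiliently reachable at time $T$* if for each $w\in W$ some $u\in U$ yields $x(T)\in G$.

**Definition 2.** The driftless system is *resilient to the loss of $C$* if each target is resiliently reachable at some time $T>0$. The matrix $\bar B$ is *1-resilient* if this holds whenever $C$ is a single column of $\bar B$.

As in [1], the horizon may depend on the target and on $C$, but it is chosen before $w$. We revisit two questions.

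**Problem 1.** How few columns can a 1-resilient matrix with $n$ rows have?

**Problem 2.** Which feedback laws bring the state of (1) to its target while keeping $u$ in $U$?

## 3 Resilient Control Matrices

In this section $A=0$ and $p=1$, so $C$ is a vector.

### 3.1 A necessary condition

To overcome the faulty actuator, the others must produce its effect more cheaply than it does.

**Proposition 1.** If the system is resilient to the loss of the column $C$, then $B$ has rank $n$ and $C=Bv$ for some $v$ with $\|v\|<1$.

**Proof.** Every point can be reached when $w=0$, so (2) shows that $B$ has rank $n$.

Let $T$ be a time at which the point $x_0-C$ is resiliently reachable, and take $w\equiv1/\sqrt T$, which lies in $W$. For a control $u\in U$ that reaches this point, (2) reads $-C=B\int_0^Tu\,dt+\sqrt T\,C$. Hence $C=Bv$ with

$$v=-\frac{1}{1+\sqrt T}\int_0^Tu\,dt,\qquad \|v\|\le\frac{\sqrt T}{1+\sqrt T}<1, \tag{3}$$

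by the Cauchy–Schwarz inequality. $\blacksquare$

**Remark.** Point targets are allowed in [1], but they are only a convenience here. Suppose just that all balls of one fixed radius $\varepsilon$ are resiliently reachable. Taking $w=0$ shows that the range of $B$ comes within $\varepsilon$ of every point, so $B$ has a right inverse $R$. Choose $L>\varepsilon\|R\|$ and aim at the ball centered at $x_0-LC$, again with $w\equiv1/\sqrt T$. The terminal error $r=x(T)-(x_0-LC)$ satisfies $\|r\|\le\varepsilon$, and

$$(L+\sqrt T)\,C=B\Big(Rr-\int_0^Tu\,dt\Big). \tag{4}$$

The vector in parentheses has norm less than $L+\sqrt T$. Thus Proposition 1, and with it Theorem 1 below, holds under this weaker hypothesis.

### 3.2 The condition is sufficient

The converse is not needed for the lower bound. We use it to check examples.

**Proposition 2.** If $\bar B$ has rank $n$ and $C=Bv$ with $\|v\|<1$, then the system is resilient to the loss of the column $C$.

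**Proof.** Since $C$ lies in the range of $B$, the matrix $B$ also has rank $n$. Choose $y$ with $By=x_{goal}-x_0$ and set

$$u(t)=\frac yT-v\,w(t). \tag{5}$$

Then $\dot x=(x_{goal}-x_0)/T$, so $x(T)=x_{goal}$. For all $w\in W$ we have $\|u\|_{\mathcal L_2}\le\|y\|/\sqrt T+\|v\|$, which is at most $1$ for large $T$. $\blacksquare$

The control (5) uses only the present value of $w$.

## 4 Minimal Size of Resilient Matrices

### 4.1 The lower bound

We now let each actuator work together with its imitation.

**Theorem 1** ([1, Theorem 4])**.** If $\bar B\in\mathbb{R}^{n\times m}$ is 1-resilient, then $m\ge2n+1$.

**Proof.** For $i\in[m]$, apply Proposition 1 to the column $C=\bar Be_i$. Insert an entry $1$ at position $i$ of the resulting vector $v$ to obtain $z_i\in\mathbb{R}^m$. Then

$$\bar Bz_i=C+Bv=2\bar Be_i,\qquad \|z_i\|^2=1+\|v\|^2<2. \tag{6}$$

Thus $\langle q,z_i\rangle=2\langle q,e_i\rangle$ for every row $q$ of $\bar B$, and so for every $q$ in the row space. This space has dimension $n$ by Proposition 1. Let $q_1,\dots,q_n$ be an orthonormal basis of it. By Bessel's inequality,

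$$4n=\sum_{i=1}^m\sum_{k=1}^n4\langle q_k,e_i\rangle^2=\sum_{i=1}^m\sum_{k=1}^n\langle q_k,z_i\rangle^2\le\sum_{i=1}^m\|z_i\|^2<2m.\qquad\blacksquare$$

### 4.2 Tightness

The example of [1] shows that Theorem 1 cannot be improved. To verify it, we write down the imitations.

**Proposition 3** ([1, Proposition 8])**.** With $D=\frac1{\sqrt n}(1,\dots,1)^\top$, the $n\times(2n+1)$ matrix $[I_n\ I_n\ D]$ is 1-resilient.

**Proof.** The matrix has rank $n$, so we can use Proposition 2. The column $D$ is the sum of the other $2n$ columns, each with coefficient $1/(2\sqrt n)$. The squares of these coefficients add up to $1/2$.

If one copy of $e_j$ is lost, use the other copy and $s=1/(2n)$ to write

$$e_j=(1-s)\,e_j+s\sqrt n\,D-s\sum_{k\ne j}e_k.$$

The squared coefficients add up to $(1-s)^2+(2n-1)s^2=1-\frac1{2n}<1$. $\blacksquare$

The answer to Problem 1 is therefore exactly $2n+1$.

## 5 Control Synthesis

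We turn to Problem 2 and allow any number $p$ of lost actuators. As in Theorems 5 and 6 of [1], assume that

$$F:=BB^\top-CC^\top\succ0.$$

Then $BB^\top\succ0$. Let $P=(BB^\top)^{-1}$, and let $\lambda_M$ be the largest eigenvalue of $C^\top PC$. The feedback law proposed in [1] is

$$u(t)=-B^\top P\Big(Cw(t)+\alpha\big(x(t)-x_{goal}\big)\Big). \tag{7}$$

The key fact is that cancelling $w$ leaves some energy unused. It is obtained in [1] from the Woodbury formula and a determinant computation, but one test vector is enough.

**Proposition 4.** If $F\succ0$, then $\lambda_M<1$.

**Proof.** We may assume $\lambda_M>0$. Let $a$ be a unit eigenvector of $C^\top PC$ for $\lambda_M$, and put $h=PCa$. Then $C^\top h=\lambda_Ma$, so $h\ne0$. Also $h^\top BB^\top h=a^\top C^\top PCa=\lambda_M$. Hence $0<h^\top Fh=\lambda_M-\lambda_M^2$. $\blacksquare$

The cases with and without drift now follow from the same expansion of $\|u\|_{\mathcal L_2}^2$, which is the one used in [1].

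**Theorem 2** (cf. [1, Theorems 5 and 6])**.** Let $F\succ0$ and $d=x_0-x_{goal}$. Assume one of the following.

(a) $A=0$, and $\alpha>0$ satisfies

$$\lambda_M+\sqrt{2\alpha}\,\|C^\top Pd\|+\frac\alpha2\,d^\top Pd\le1.$$

(b) $x_{goal}=0$, the bound $\|e^{At}\|\le\beta e^{\eta t}$ holds for all $t\ge0$, and $\alpha>\eta$ satisfies

$$\lambda_M+\frac{\sqrt2\,|\alpha|\,\beta}{\sqrt{\alpha-\eta}}\,\|C^\top P\|\,\|x_0\|+\frac{\alpha^2\beta^2}{2(\alpha-\eta)}\,\|P\|\,\|x_0\|^2\le1.$$

Then the control (7) lies in $U$ for every horizon $T$ and every $w\in W$. The state of (1) does not depend on $w$ and converges exponentially to $x_{goal}$, so it enters every target of positive radius centered there. The inequality in (a) holds for all sufficiently small $\alpha>0$.

**Proof.** Put $\xi=x-x_{goal}$. In both cases $Ax_{goal}=0$, and $BB^\top P=I_n$. Substituting (7) in (1) therefore gives $\xi(t)=e^{-\alpha t}e^{At}d$, which decays exponentially.

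Since $PBB^\top P=P$, we have $\|u(t)\|^2=(Cw+\alpha\xi)^\top P(Cw+\alpha\xi)$. Integrate, and use $\|w\|_{\mathcal L_2}\le1$ with the Cauchy–Schwarz inequality:

$$\|u\|_{\mathcal L_2}^2\le\lambda_M+2|\alpha|\,\|C^\top P\xi\|_{\mathcal L_2}+\alpha^2\int_0^T\xi^\top P\xi\,dt. \tag{8}$$

In case (a), $\xi=e^{-\alpha t}d$ and $\int_0^Te^{-2\alpha t}dt\le1/(2\alpha)$. In case (b), $\|\xi\|_{\mathcal L_2}\le\beta\|x_0\|/\sqrt{2(\alpha-\eta)}$. In each case the right side of (8) is at most the expression assumed to be at most $1$. The last assertion follows from Proposition 4. $\blacksquare$

If $A$ is Hurwitz, we can take $\eta<0$ and $\alpha=0$ in (b), for any $x_0$.

**Remark.** For $\alpha\ge0$, condition (b) is that of [1, Theorem 6]. The condition there has $\alpha$ in place of $|\alpha|$, which is not sufficient for negative gains. Take $A=-1$, $B=1$, $C=\frac12$, $x_0=2$, $\beta=1$, $\eta=-\frac34$ and $\alpha=-\frac12$. Without the absolute value, the left side in (b) equals $\frac94-\sqrt2<1$. Yet $w=-e^{-t/2}\in W$ gives $u=\frac32e^{-t/2}$, whose energy on $[0,1]$ exceeds $1$.

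## 6 Numerical Example

Propositions 1 and 2 allow resilience to be checked by hand. Consider the driftless system with the control matrix of the ADMIRE fighter jet studied in [1]:

$$\bar B=[c_1\ c_2\ c_3\ c_4]=\begin{bmatrix}0&-4.242&4.242&1.487\\1.653&-1.274&-1.274&0.002\\0&-0.281&0.281&-0.882\end{bmatrix}.$$

The columns correspond to the canard, the two elevons and the rudder. The matrix has rank $3$, so up to scaling its columns satisfy exactly one linear relation:

$$c_1+\kappa c_2+\kappa c_3=0,\qquad \kappa=\frac{1.653}{2.548}\approx0.649.$$

Imitating the canard costs $2\kappa^2\approx0.84<1$. Imitating an elevon costs $1+\kappa^{-2}>1$. The rudder is absent from the relation and cannot be imitated. The canard is thus the only actuator whose loss is tolerated, in agreement with the eigenvalue computations of [1]. By Theorem 1, tolerating every single loss would take at least seven actuators.

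## 7 Conclusions and Future Work

For driftless systems with unit energy bounds, 1-resilience means that the control matrix has full row rank and that each column is a combination of the others with a coefficient vector of norm less than $1$. Adding a column to its imitation and applying Bessel's inequality gives $m\ge2n+1$. Explicit imitations show that the bound is attained.

We have not determined the minimal size of matrices that tolerate the loss of any $p\ge2$ actuators. It would be interesting to know whether imitating several columns at once leads to a sharp count.
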